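\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{paradox}{Paradox}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\numberwithin{table}{section}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{The Effect of Service Failures on Equilibrium Joining in an M/M/1 Feedback Queue with Fixed Effective Service Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an observable M/M/1 feedback queue without reneging, in which a customer whose service fails goes to the end of the queue. Earlier work found the equilibrium joining threshold for a given server. We ask how the threshold changes when failures become more frequent while the rate of successful services stays fixed.

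For linear waiting costs, exponentially discounted rewards and all their mixtures, we prove that the largest symmetric equilibrium threshold is nondecreasing in the failure rate. It moves from Naor's first-come-first-served threshold to an equilibrium threshold of the processor-sharing queue. The reason is that, for every arrival rate and every threshold greater than one, additional failures strictly benefit the customer who joins in the last admissible position. A less reliable server therefore earns at least as much revenue. With linear costs, the stationary individual payoff falls whenever the threshold rises.

We also prove that, under a fixed threshold, the stationary sojourn time increases with the failure rate in the convex order, and that failures can lower the threshold when customers have deadlines.
\end{abstract}

\section{Introduction}

Whether a customer should join a queue depends on who can overtake her. In the first-come-first-served (FCFS) model of \citet{N69}, nobody can, and her decision does not depend on the strategies of later arrivals. In the processor-sharing model of \citet{AS98}, later arrivals compete with her on equal terms, and the joining threshold is the equilibrium of a game.

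The feedback queue of \citet{T63} lies between these models. Service attempts are completed at rate $\mu$ and succeed with probability $q$, and a customer whose attempt fails goes to the end of the queue. Strategic joining in this queue was studied by \citet{BC13} and \citet{FTW21}. More recently, \citet{TW25} obtained the equilibrium threshold for discounted rewards and for deadlines, and examined the effects of the discount rate, the admission fee and the option to renege.

In this paper, we ask whether the failures themselves attract or deter customers. Lowering $q$ with $\mu$ fixed does not isolate their effect, because it also removes capacity. We therefore use the parameters
\[
\nu=\mu q \qquad\text{and}\qquad \theta=\mu(1-q),
\]
which we call the \emph{effective service rate} and the \emph{failure rate}, and we vary $\theta$ with $\nu$ fixed. This compares a slow, careful server with a fast, careless one of the same capacity. For given joining rates, the law of the queue length process does not depend on $\theta$. Only the order of departures is affected.

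A customer loses from her own failures and gains from those of the customers ahead of her, and either effect can be the larger. For example, suppose that customers arrive at rate $\lambda<\nu$ and all of them join. By \citet[Equation (2.9)]{FTW21}, a customer who joins in position $j$ has expected sojourn time
\[
\frac{j+1-q}{\nu+(1-q)(\nu-\lambda)} .
\]
Failures harm her if $j<\nu/(\nu-\lambda)$ and help her if $j>\nu/(\nu-\lambda)$. This suggests that their effect on the equilibrium should depend on the load and on the size of the reward.

We show that its direction depends on neither. Throughout, customers cannot renege. Our results are the following.
\begin{enumerate}
\item Under any threshold greater than one, the expected sojourn time of a customer who joins in the last admissible position is strictly decreasing in $\theta$. Her expected discounted reward is strictly increasing in $\theta$ for every positive discount rate (Theorem~\ref{thm:marginal}).
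\item For linear costs, discounted rewards and their mixtures, the largest equilibrium threshold is nondecreasing in $\theta$. It starts at Naor's threshold and converges to an equilibrium threshold under processor sharing (Theorem~\ref{thm:equilibrium}).
\item Under a fixed threshold, the stationary sojourn time is increasing in $\theta$ in the convex order (Theorem~\ref{thm:convex}).
\end{enumerate}

The use of fast feedback to obtain processor sharing is developed in \citet{BB91}, and the extremal properties of FCFS in the convex order are classical; see \citet{V77} and \citet{SS87}. Those results concern a limit or a comparison with an extreme discipline, whereas we compare any two failure rates. The stochastic comparisons in \citet{BC13}, \citet{FTW21} and \citet{TW25} vary the position, the queue length or the threshold for a fixed server. To our knowledge, monotonicity in $\theta$ has not been established before.

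The proof combines two inequalities. The first says that being sent from a given position to the end of the queue costs more when the queue is longer. The second compares the times that a customer spends in neighboring positions. We obtain it from time reversal, in the manner of \citet{K79}, together with a Doob $h$-transform.

Section~\ref{sec:prelim} sets up the model and the payoffs. Section~\ref{sec:cost} proves the first inequality. In Section~\ref{sec:marginal} we prove the second and deduce the monotonicity of the equilibrium. Section~\ref{sec:paradox} gives two paradoxical consequences, and Section~\ref{sec:dist} treats the convex order and other payoffs.

\section{Background and Preliminaries}\label{sec:prelim}

We fix the Poisson arrival rate $\lambda>0$ and the effective service rate $\nu>0$. For $\theta\ge0$, we have $\mu=\nu+\theta$ and $q=\nu/\mu$. Customers use the real-valued thresholds of \citet{H96}.

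\begin{definition}[Threshold Strategy]
Under threshold $x\ge0$, an arrival who finds $j$ customers joins with probability $\min\{1,(x-j)^+\}$. We write $\lambda_j=\lambda\min\{1,(x-j)^+\}$ for the resulting joining rate.
\end{definition}

Let $x>0$ and $K=\lceil x\rceil$, so that
\begin{equation}\label{eq:rates}
\lambda_0\ge\lambda_1\ge\dots\ge\lambda_{K-1}>\lambda_K=0 .
\end{equation}
In all equations below, a term multiplied by $\lambda_K$ is to be omitted. The queue length is a birth-and-death process. Its stationary distribution $(\pi_0,\dots,\pi_K)$ does not depend on $\theta$, and satisfies
\begin{equation}\label{eq:balance}
\pi_{j-1}\lambda_{j-1}=\pi_j\nu,\qquad 1\le j\le K .
\end{equation}

Following \citet{FTW21}, we describe a tagged customer by a state $(i,j)$ with $1\le i\le j\le K$, where $i$ is her position and $j$ is the number of customers present. The generator $L$ of this chain, killed at her departure, is
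\begin{equation}\label{eq:L}
(Lf)_{i,j}=-(\mu+\lambda_j)f_{i,j}+\lambda_jf_{i,j+1}+
\begin{cases}
\nu f_{i-1,j-1}+\theta f_{i-1,j}, & i\ge2,\\
\theta f_{j,j}, & i=1.
\end{cases}
\end{equation}
Let $W_{i,j}$ be her remaining sojourn time from state $(i,j)$. To describe a customer who deviates by joining above the threshold, we use the same generator with a larger $K$. This does not change the law of $W_{i,j}$ for $j\le\lceil x\rceil$.

For $t\ge0$ and $\alpha\ge0$, define
\[
w_{i,j}(t)=\E\min\{W_{i,j},t\},\qquad
c_{i,j}=\E\int_0^{W_{i,j}}e^{-\alpha s}\,ds .
\]
Then $w'_{i,j}(t)=\Prob(W_{i,j}>t)$, and the backward equations are
\begin{equation}\label{eq:backward}
w'=\mathbf 1+Lw,\quad w(0)=0,\qquad\qquad (\alpha I-L)c=\mathbf 1 .
\end{equation}
When $\alpha=0$, we have $c_{i,j}=\E W_{i,j}=\lim_{t\to\infty}w_{i,j}(t)$. When $\alpha>0$,
\begin{equation}\label{eq:cw}
c_{i,j}=\frac{1-\E e^{-\alpha W_{i,j}}}{\alpha}=\int_0^\infty\alpha e^{-\alpha t}w_{i,j}(t)\,dt .
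\end{equation}

A joining customer pays a fee $v$ and receives the reward $\phi(W)$ if her sojourn time is $W$. We always assume that $\phi:[0,\infty)\to\mathbb R$ is nonincreasing, that $|\phi|$ grows at most linearly, and that $\lim_{t\to\infty}\phi(t)<v$. The expected payoff from joining in position $j$, when the others use threshold $x$, is
\[
z_j^{(x)}(\theta)=\E\phi(W_{j,j})-v .
\]
A threshold is a Nash equilibrium if it is a best response when all other customers use it. Our main results concern the following rewards.

\begin{definition}[Mixed Discount Reward]
We call $\phi$ a mixed discount reward if, for some nonzero positive measure $\Gamma$ on $[0,\infty)$,
\[
\phi(t)=\phi(0)-\int_{[0,\infty)}\int_0^te^{-\alpha s}\,ds\,\Gamma(d\alpha),\qquad t\ge0 .
\]
\end{definition}

Point masses give the linear reward $R-Ct$ of \citet{FTW21} and the discounted reward $e^{-\alpha t}$ of \citet{TW25}. The hyperbolic discount function $1/(1+t)$ is another example. For a mixed discount reward,
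\begin{equation}\label{eq:mixture}
z_j^{(x)}(\theta)=\phi(0)-v-\int c_{j,j}\,\Gamma(d\alpha),
\end{equation}
so it is enough to study $c_{j,j}$ for each $\alpha\ge0$.

\section{The Cost of Returning to the End of the Queue}\label{sec:cost}

In this section $\theta$ is fixed, and we show that $w_{j,j}-w_{i,j}$ is nonnegative and nondecreasing in $j$. We use only that $\lambda_1\ge\dots\ge\lambda_K=0$, so any $K\ge\lceil x\rceil$ is allowed.

Call a finite system $y'=My+F(t)$, $y(0)=0$, \emph{positive} if the constant matrix $M$ has nonnegative off-diagonal entries and $F\ge0$. Since $e^{tM}$ is then a nonnegative matrix, the solution is nonnegative. If $F$ is constant, then $y'=e^{tM}F$ is nonnegative as well.

Write $D_j=d/dt+\mu+\lambda_j$ and $\kappa_j=\lambda_{j-1}-\lambda_j\ge0$. Define the functions of $t$
\begin{align*}
a_{i,j}&=w_{i+1,j}-w_{i,j}, && 1\le i<j\le K,\\
b_{i,j}&=w_{i,j+1}-w_{i,j}, && 1\le i\le j<K,\\
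s_j&=\nu w_{1,j-1}+\theta w_{1,j}-\theta w_{j,j}, && 2\le j\le K.
\end{align*}
Thus $a$ measures the cost of standing one place further back, and $b$ the cost of having one more customer behind. The first lemma is close to the comparisons in \citet{BC13} and \citet[Lemmas 1 and 2]{TW25}. We prove it by differential equations, which we shall need again.

\begin{lemma}\label{lem:first}
We have $a'_{i,j}\ge0$ and $b'_{i,j}\ge0$, so $W_{i,j}$ is stochastically nondecreasing in $i$ and in $j$. It is also stochastically nondecreasing in $x$. Moreover, $a_{i,j}(t)>0$ for $t>0$.
\end{lemma}

\begin{proof}
Taking differences in \eqref{eq:backward} gives
\begin{align}
D_ja_{i,j}&=\lambda_ja_{i,j+1}+
\begin{cases}\nu a_{i-1,j-1}+\theta a_{i-1,j},& i\ge2,\\ s_j,& i=1,\end{cases}\label{eq:a}\\
D_jb_{i,j}&=\lambda_{j+1}b_{i,j+1}+
\begin{cases}\nu b_{i-1,j-1}+\theta b_{i-1,j},& i\ge2,\\ \theta(a_{j,j+1}+b_{j,j}),& i=1.\end{cases}\label{eq:b}
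\end{align}
For $j\ge2$, the three functions that make up $s_j$ satisfy
\begin{align*}
w'_{1,j-1}+\mu w_{1,j-1}&=1+\lambda_{j-1}b_{1,j-1}+\theta w_{j-1,j-1},\\
w'_{1,j}+\mu w_{1,j}&=1+\lambda_jb_{1,j}+\theta w_{j,j},\\
w'_{j,j}+\mu w_{j,j}&=1+\lambda_jb_{j,j}+\nu w_{j-1,j-1}+\theta w_{j-1,j}.
\end{align*}
Hence
\[
s_j'+\mu s_j=\nu+\nu\lambda_{j-1}b_{1,j-1}+\theta\lambda_j(b_{1,j}-b_{j,j})+\theta^2a_{j-1,j}.
\]
Directly from the definitions, for $2\le j<K$,
\begin{equation}\label{eq:sdiff}
s_j-s_{j+1}=\theta a_{j,j+1}-\nu b_{1,j-1}-\theta(b_{1,j}-b_{j,j}).
\end{equation}
Eliminating $b_{1,j}-b_{j,j}$, we obtain, for $2\le j\le K$,
\begin{equation}\label{eq:s}
D_js_j=\nu+\lambda_j(s_{j+1}+\theta a_{j,j+1})+\theta^2a_{j-1,j}+\nu\kappa_jb_{1,j-1}.
\end{equation}
Equations \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:s} form a positive system with constant forcing. So $a$, $b$, $s$ and their derivatives are nonnegative. By \eqref{eq:s}, $s_j(t)>0$ for $t>0$. Induction on $i$ in \eqref{eq:a} then gives $a_{i,j}(t)>0$.

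Finally, take thresholds $x<y$ and use $K=\lceil y\rceil$ for both. The vector $\Delta=(w^{(y)}-w^{(x)})'$ of differences of tail probabilities solves
\[
\Delta'_{i,j}=(L^{(y)}\Delta)_{i,j}+\bigl(\lambda^{(y)}_j-\lambda^{(x)}_j\bigr)\bigl(b^{(x)}_{i,j}\bigr)',\qquad \Delta(0)=0 .
\]
This system is positive, so $\Delta\ge0$.
\end{proof}

An extra customer increases both $w_{j,j}$ and $w_{i,j}$. To compare the two increases, we need second differences.

\begin{lemma}\label{lem:second}
If $\theta>0$, then for $1\le i\le j<K$ and all $t\ge0$,
\[
w_{j+1,j+1}-w_{i,j+1}\ \ge\ w_{j,j}-w_{i,j}.
\]
\end{lemma}

\begin{proof}
The assertion is that $a_{j,j+1}+b_{j,j}\ge b_{i,j}$. For $j=1$ this follows from Lemma~\ref{lem:first}. For $2\le j<K$ and $1\le i<j$, let
\[
\varepsilon_{i,j}=a_{i,j}-a_{i,j+1}=b_{i,j}-b_{i+1,j},\qquad
\delta_j=a_{j-1,j}-a_{j,j+1},\qquad
\sigma_j=s_j-s_{j+1}.
\]
We show that these functions solve a positive system.

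Subtracting \eqref{eq:b} at $(i+1,j)$ from \eqref{eq:b} at $(i,j)$, and using \eqref{eq:sdiff} when $i=1$, gives
\begin{equation}\label{eq:eps}
D_j\varepsilon_{i,j}=\lambda_{j+1}\varepsilon_{i,j+1}+
\begin{cases}\nu\varepsilon_{i-1,j-1}+\theta\varepsilon_{i-1,j},& i\ge2,\\ \sigma_j,& i=1.\end{cases}
\end{equation}
Equation \eqref{eq:a} at $(j,j+1)$ can be written as
\[
a'_{j,j+1}+\mu a_{j,j+1}=\mu a_{j-1,j}-\theta\varepsilon_{j-1,j}-\lambda_{j+1}\varepsilon_{j,j+1},
\]
and therefore
\begin{equation}\label{eq:delta}
\delta_j'+\mu\delta_j=a'_{j-1,j}+\theta\varepsilon_{j-1,j}+\lambda_{j+1}\varepsilon_{j,j+1}.
\end{equation}
Subtracting \eqref{eq:s} at $j+1$ from \eqref{eq:s} at $j$ gives
\begin{equation}\label{eq:sigma}
D_j\sigma_j=\lambda_{j+1}(\sigma_{j+1}+\theta\delta_{j+1})+\theta^2\delta_j+\nu\kappa_jb_{1,j-1}+\kappa_{j+1}r_j,
\end{equation}
where $r_j=\theta a_{j,j+1}-\nu b_{1,j}$.

It remains to express $r_j$ with nonnegative coefficients. Note that $b_{1,j}-b_{j,j}=\sum_{i<j}\varepsilon_{i,j}$. If $j\le K-2$, then \eqref{eq:sdiff} at $j+1$ gives
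\[
r_j=\sigma_{j+1}+\theta\delta_{j+1}+\theta\sum_{i=1}^{j}\varepsilon_{i,j+1}.
\]
If $j=K-1$, then \eqref{eq:b} at $(1,j)$, with $\lambda_K=0$, gives
\[
r_j=b'_{1,j}+\lambda_jb_{1,j}+\theta\sum_{i=1}^{j-1}\varepsilon_{i,j}.
\]
By Lemma~\ref{lem:first}, the functions $a'$, $b$ and $b'$ are nonnegative. With these as forcing terms, \eqref{eq:eps}--\eqref{eq:sigma} is a positive system, and so $\varepsilon,\delta,\sigma\ge0$.

Now \eqref{eq:sdiff} shows that
\[
\theta(a_{j,j+1}+b_{j,j}-b_{1,j})=\sigma_j+\nu b_{1,j-1}\ge0 .
\]
Since $\varepsilon\ge0$, we also have $b_{1,j}\ge b_{i,j}$ for $i\le j$. The assertion follows.
\end{proof}

Integrating as in \eqref{eq:cw}, or letting $t\to\infty$ when $\alpha=0$, we obtain the first of our two inequalities.

\begin{corollary}\label{cor:A}
Let $\theta>0$ and $\alpha\ge0$, and put $A_{i,j}=c_{j,j}-c_{i,j}$. For $1\le i<K$,
\[
0=A_{i,i}<A_{i,i+1}\le A_{i,i+2}\le\dots\le A_{i,K}.
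\]
\end{corollary}

\section{The Customer Who Joins at the Threshold}\label{sec:marginal}

We now take $K=\lceil x\rceil$, so that \eqref{eq:rates} holds. Fix $\alpha\ge0$ and weights $0\le\omega_1\le\dots\le\omega_K$. We give the joining position $j$ the mass $\pi_j\omega_j$. The case that determines the equilibrium is $\omega=(0,\dots,0,1)$.

Let $H=(\alpha I-L)^{-1}$, which exists also for $\alpha=0$ because the tagged customer eventually leaves. Define
\[
G_{i,j}=\sum_{k=1}^K\pi_k\omega_k\,H\bigl((k,k),(i,j)\bigr),\qquad
g_{i,j}=\sum_{k=1}^KH\bigl((i,j),(1,k)\bigr)\,\omega_k .
\]
Here $G_{i,j}$ is the expected discounted time spent in state $(i,j)$, weighted over the joining positions. The quantity $g_{i,j}$ is the expected discounted income from state $(i,j)$ if the tagged customer earns at rate $\omega_k$ while she is in service with $k$ customers present. Reversing time, and reading the queue from back to front, turns one into the other.

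\begin{lemma}\label{lem:reversal}
For $1\le i\le j\le K$, we have $G_{i,j}=\pi_j\,g_{j+1-i,j}$.
\end{lemma}

\begin{proof}
Let $(i,j)^*=(j+1-i,j)$. We claim that
\begin{equation}\label{eq:reversal}
\pi_j\,L\bigl((i,j),(k,l)\bigr)=\pi_l\,L\bigl((k,l)^*,(i,j)^*\bigr).
\end{equation}
The arrival $(i,j)\to(i,j+1)$ is paired with the departure $(j+2-i,j+1)\to(j+1-i,j)$, and for this pair \eqref{eq:reversal} is \eqref{eq:balance}. For $i\ge2$, the failure $(i,j)\to(i-1,j)$ is paired with the failure $(j+2-i,j)\to(j+1-i,j)$. The failure $(1,j)\to(j,j)$ is paired with itself. Lastly, the diagonal entries of $L$ depend only on $j$. This proves \eqref{eq:reversal}.

The same relation then holds for $\alpha I-L$ and for its inverse. In particular,
\[
\pi_k\,H\bigl((k,k),(i,j)\bigr)=\pi_j\,H\bigl((j+1-i,j),(1,k)\bigr).
\]
Multiply by $\omega_k$ and sum over $k$.
\end{proof}

A longer queue brings a higher income but delays it. We remove the effect of the delay by dividing $g$ by a harmonic function. For $j=K,K-1,\dots,1$, put
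\[
\eta_j=\frac{\nu}{\alpha+\nu+\lambda_j(1-\eta_{j+1})} .
\]
Since $\lambda_j$ is nonincreasing, downward induction gives $0<\eta_1\le\dots\le\eta_K\le1$. Let
\[
h_0=1,\qquad h_j=\eta_1\cdots\eta_j,\qquad m_j=\nu h_{j-1}+\theta h_j,\qquad 1\le j\le K .
\]
The number $h_j$ is the Laplace transform of the time that a queue of length $j$ takes to empty. By construction,
\begin{equation}\label{eq:h}
(\alpha+\mu+\lambda_j)h_j=\lambda_jh_{j+1}+m_j .
\end{equation}
Also, $m_j$ is positive and nonincreasing in $j$, and $h_j/m_j=\eta_j/(\nu+\theta\eta_j)$ is nondecreasing in $j$.

\begin{lemma}\label{lem:doob}
For each $i$, the ratio $g_{i,j}/h_j$ is nondecreasing in $j\in\{i,\dots,K\}$. If $K\ge2$ and $\omega_K>\omega_{K-1}$, then $g_{1,K}/h_K>g_{1,K-1}/h_{K-1}$.
\end{lemma}

\begin{proof}
Let $g^{(n)}$ be the expected discounted income from the tagged customer's first $n$ service attempts. Then $g^{(0)}=0$ and $g^{(n)}\uparrow g$. Put $f^{(n)}_{i,j}=g^{(n)}_{i,j}/h_j$. Conditioning on the first event and using \eqref{eq:h}, we get
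\begin{equation}\label{eq:f}
f^{(n)}_{i,j}=\frac{\lambda_jh_{j+1}f^{(n)}_{i,j+1}+m_jy_{i,j}}{\lambda_jh_{j+1}+m_j},
\end{equation}
where
\begin{equation}\label{eq:y}
y_{1,j}=\frac{\omega_j+\theta h_jf^{(n-1)}_{j,j}}{m_j},\qquad
y_{i+1,j}=\frac{\nu h_{j-1}f^{(n)}_{i,j-1}+\theta h_jf^{(n)}_{i,j}}{\nu h_{j-1}+\theta h_j}\quad(1\le i<j).
\end{equation}

Assume that $f^{(n-1)}_{j,j}$ is nondecreasing in $j$, which is true for $n=1$. The monotonicity of $\omega_j$, $1/m_j$ and $h_j/m_j$ shows that $y_{1,j}$ is nondecreasing in $j$.

Suppose, for some $i$, that $y_{i,j}$ is nondecreasing in $j$. By \eqref{eq:f}, $f^{(n)}_{i,K}=y_{i,K}$, and for $j<K$ the value $f^{(n)}_{i,j}$ is a weighted average of $y_{i,j}$ and $f^{(n)}_{i,j+1}$. Downward induction on $j$ gives
\[
y_{i,j}\le f^{(n)}_{i,j}\le f^{(n)}_{i,j+1},\qquad i\le j<K .
\]
The second formula in \eqref{eq:y} is also a weighted average, so
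\[
f^{(n)}_{i,j-1}\le y_{i+1,j}\le f^{(n)}_{i,j},\qquad i<j\le K .
\]
Hence $y_{i+1,j}$ is nondecreasing in $j$. By induction on $i$, both displays hold for every $i$. Together they give $f^{(n)}_{i,i}\le y_{i+1,i+1}\le f^{(n)}_{i+1,i+1}$, which completes the induction on $n$. Letting $n\to\infty$ proves the first assertion.

Equations \eqref{eq:f} and \eqref{eq:y} remain true for the limit $f$. If $\omega_K>\omega_{K-1}$, then $y_{1,K-1}<y_{1,K}=f_{1,K}$. Since $m_{K-1}>0$, Equation \eqref{eq:f} gives $f_{1,K-1}<f_{1,K}$.
\end{proof}

\begin{theorem}\label{thm:marginal}
Fix $\nu>0$, $\alpha\ge0$ and any joining rates that satisfy \eqref{eq:rates}. For all weights $0\le\omega_1\le\dots\le\omega_K$, the sum $\sum_{j=1}^K\pi_j\omega_jc_{j,j}$ is nonincreasing in $\theta\in[0,\infty)$.

If $K\ge2$, then $c_{K,K}$ is strictly decreasing in $\theta$. That is, $\E W_{K,K}$ is strictly decreasing in $\theta$, and $\E e^{-\alpha W_{K,K}}$ is strictly increasing in $\theta$ for each $\alpha>0$.
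\end{theorem}

\begin{proof}
Let $0\le\theta<\bar\theta$. A bar marks a quantity computed at $\bar\theta$, and all other quantities are computed at $\theta$. Set $\bar A_{0,j}=0$. By \eqref{eq:L} and \eqref{eq:backward},
\[
\bigl((\alpha I-L)(c-\bar c)\bigr)_{i,j}=-\bigl((\bar L-L)\bar c\bigr)_{i,j}
=(\bar\theta-\theta)\bigl(\bar A_{i-1,j}-\bar A_{i,j}\bigr).
\]
Multiply by $G_{i,j}$ and sum over all states. Since $\bar A_{0,j}=\bar A_{j,j}=0$, the result is
\begin{equation}\label{eq:compare}
\sum_{j=1}^K\pi_j\omega_j(c_{j,j}-\bar c_{j,j})
=(\bar\theta-\theta)\sum_{1\le i<j\le K}(G_{i+1,j}-G_{i,j})\,\bar A_{i,j}.
\end{equation}

The terms on the right need not all be nonnegative, so we sum by parts in $j$. For $1\le i<j\le K$, define
\[
\Phi_{i,j}=\nu h_{j-1}G_{i+1,j}-\lambda_{j-1}h_jG_{i,j-1},
\]
and let $\Phi_{i,K+1}=0$. By \eqref{eq:balance} and Lemmas~\ref{lem:reversal} and~\ref{lem:doob},
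\begin{equation}\label{eq:flux}
\Phi_{i,j}=\nu\pi_jh_{j-1}h_j\left(\frac{g_{j-i,j}}{h_j}-\frac{g_{j-i,j-1}}{h_{j-1}}\right)\ge0 .
\end{equation}
There is no initial mass in a state with $i<j$. The forward equation in such a state is therefore
\[
(\alpha+\mu+\lambda_j)G_{i,j}=\lambda_{j-1}G_{i,j-1}+\nu G_{i+1,j+1}+\theta G_{i+1,j},
\]
where $G_{i+1,K+1}=0$. Multiplying it by $h_j$ and using \eqref{eq:h}, we find that
\[
m_j(G_{i+1,j}-G_{i,j})=\Phi_{i,j}-\Phi_{i,j+1}.
\]
Since $\bar A_{i,i}=0$, it follows that for each $i<K$,
\begin{equation}\label{eq:parts}
\sum_{j=i+1}^K(G_{i+1,j}-G_{i,j})\,\bar A_{i,j}
=\sum_{j=i+1}^K\Phi_{i,j}\left(\frac{\bar A_{i,j}}{m_j}-\frac{\bar A_{i,j-1}}{m_{j-1}}\right).
\end{equation}
Corollary~\ref{cor:A} applies because $\bar\theta>0$. Together with $m_j\le m_{j-1}$ and \eqref{eq:flux}, it shows that every term on the right of \eqref{eq:parts} is nonnegative. So \eqref{eq:compare} is nonnegative.

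Now let $K\ge2$ and $\omega=(0,\dots,0,1)$. For $i=K-1$, the right side of \eqref{eq:parts} is $\Phi_{K-1,K}\bar A_{K-1,K}/m_K$. This is strictly positive by Lemma~\ref{lem:doob} and Corollary~\ref{cor:A}. Hence $c_{K,K}>\bar c_{K,K}$.
\end{proof}

Table~\ref{tab:means} shows a small example, obtained by solving \eqref{eq:backward} exactly. The last row is the processor-sharing limit, given by \eqref{eq:PS} below. Customers who join in the first two positions lose from failures, and the customer who joins in the last position gains.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\theta$ & $\E W_{1,1}$ & $\E W_{2,2}$ & $\E W_{3,3}$\\
\hline
$0$ & $1$ & $2$ & $3$\\
$1$ & $101/77\approx1.31$ & $158/77\approx2.05$ & $203/77\approx2.64$\\
$\infty$ & $20/13\approx1.54$ & $27/13\approx2.08$ & $31/13\approx2.38$\\
\hline
\end{tabular}
\caption{Expected sojourn times by joining position when $\lambda=\nu=1$ and $x=3$.}\label{tab:means}
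\end{table}

We turn to the equilibrium. For $x>0$, let
\[
Z(x,\theta)=z^{(x)}_{\lceil x\rceil}(\theta)
\]
be the payoff in the last admissible position. On a fixed state space, the expected payoffs are continuous in the joining rates. Thus $Z$ is left-continuous in $x$, with right limit $Z(x+,\theta)=z^{(x)}_{\lfloor x\rfloor+1}(\theta)$. By Lemma~\ref{lem:first}, $z_j^{(x)}$ is nonincreasing in $j$ and in $x$. Hence $Z$ is nonincreasing in $x$, and, as in \citet[Theorem 1]{TW25}, $x$ is a Nash equilibrium threshold exactly when
\begin{equation}\label{eq:NE}
Z(x+,\theta)\le0\le Z(x,\theta),
\end{equation}
where the second inequality is dropped at $x=0$. Define
\begin{equation}\label{eq:xe}
x_e(\theta)=\sup\{x>0:Z(x,\theta)\ge0\},\qquad \sup\emptyset=0 .
\end{equation}
This is finite, since a customer who joins in position $K$ stays for at least $K$ service attempts and $\lim_{t\to\infty}\phi(t)<v$. It satisfies \eqref{eq:NE}, and it is the largest Nash equilibrium threshold. When $\theta=0$, the sojourn time $W_{K,K}$ is Erlang with $K$ phases of rate $\nu$, and $x_e(0)$ is Naor's threshold for the reward $\phi$.

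\begin{theorem}\label{thm:equilibrium}
Let $\phi$ be a mixed discount reward, and fix $\lambda$, $\nu$ and $v$.
\begin{enumerate}
\item[(i)] If $0\le\theta<\bar\theta$, then $x_e(\theta)\le x_e(\bar\theta)$. The inequality is strict if $x_e(\theta)$ is greater than one and is not an integer.
\item[(ii)] As $\theta\to\infty$, $x_e(\theta)$ converges to a finite Nash equilibrium threshold of the M/M/1 processor-sharing queue with rates $\lambda$ and $\nu$ and the same payoff.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $x\le1$, then $W_{1,1}$ is exponential with rate $\nu$, so $Z(x,\theta)$ does not depend on $\theta$. If $x>1$, then $Z(x,\theta)$ is strictly increasing in $\theta$ by \eqref{eq:mixture} and Theorem~\ref{thm:marginal}. The weak inequality now follows from \eqref{eq:xe}. If $x_e(\theta)>1$, then $Z(x_e(\theta),\bar\theta)>0$. If in addition $x_e(\theta)$ is not an integer, then $Z(\cdot,\bar\theta)$ is continuous at that point, and so $x_e(\bar\theta)>x_e(\theta)$.

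(ii) Fix $x$, $\alpha\ge0$ and $K\ge\lceil x\rceil$. Each $W_{i,j}$ is stochastically bounded by the time $T$ that a queue of length $K$ takes to empty. The law of $T$ does not depend on $\theta$, so $c$ is bounded as $\theta\to\infty$. The equation $(\alpha I-L)c=\mathbf 1$ then shows that $\theta(c_{i,j}-c_{i-1,j})$ is bounded for $i\ge2$. Thus any limit point of $c$ has the form $c_{i,j}=c^*_j$.

If we average the equations over $i=1,\dots,j$, the terms in $\theta$ cancel. In the limit we obtain
\begin{equation}\label{eq:PS}
(\alpha+\nu+\lambda_j)c^*_j=1+\lambda_jc^*_{j+1}+\nu\,\frac{j-1}{j}\,c^*_{j-1},\qquad 1\le j\le K .
\end{equation}
These are the backward equations for a tagged customer under processor sharing, and their solution is unique. Hence $c_{i,j}\to c_j^*$. Since $\E|\phi(T)|<\infty$, dominated convergence in \eqref{eq:mixture} shows that $z_j^{(x)}(\theta)$ converges to the processor-sharing payoff $z_j^{(x)}(\infty)$. The latter is therefore nonincreasing in $j$, and \eqref{eq:NE} also characterizes the equilibria for $\theta=\infty$. By the proof of (i), $Z(x,\theta)\uparrow Z(x,\infty)$.

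Under processor sharing, a customer who joins in position $K\ge n$ is among the next $n$ to depart with probability at most $n/(K-n+1)$. Her sojourn time thus tends to infinity in probability as $K\to\infty$, and $Z(x,\infty)<0$ for all large $x$. So $x^*=\lim_{\theta\to\infty}x_e(\theta)$ is finite.

For $x>x^*$ we have $Z(x,\theta)<0$ for all $\theta$, which gives $Z(x^*+,\infty)\le0$. If $x^*>0$, then $Z(x_e(\theta),\infty)\ge0$ for large $\theta$, and left-continuity gives $Z(x^*,\infty)\ge0$. Hence $x^*$ satisfies \eqref{eq:NE}.
\end{proof}

\section{The Effects of Increasing the Failure Rate}\label{sec:paradox}

One might expect a server that makes customers queue again to lose business to a reliable server of equal capacity. Theorem~\ref{thm:equilibrium} rules this out for mixed discount rewards.

\begin{paradox}\label{par:revenue}
For a mixed discount reward and a fixed effective service rate, increasing the failure rate never reduces the throughput at the equilibrium $x_e$. If $x_e>1$, it allows the operator to charge a strictly higher fee with no loss of throughput.
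\end{paradox}

Indeed, the throughput $\nu(1-\pi_0)$ increases with $x$ and does not otherwise depend on $\theta$. If $x_e(\theta)>1$ and $\bar\theta>\theta$, then the fee can be raised by $Z(x_e(\theta),\bar\theta)>0$, and by \eqref{eq:xe} the new threshold is still at least $x_e(\theta)$.

The change in the threshold can be large. Let $N$ be the number of attempts that the tagged customer needs, which is geometric with mean $1/q$. Let $S_n$ be the total length of the first $n$ attempts that the server completes after she joins, with the sequence continued by independent exponential variables after she leaves. The sequence $(S_n)$ is independent of $N$. Each of her passes through the queue takes at most $K$ attempts, so
\begin{equation}\label{eq:bound}
W_{K,K}\le S_{KN}.
\end{equation}
Take $\phi(t)=e^{-\alpha t}$ with $\alpha>0$, and let $0<v<1$. Since $\E e^{-\alpha S_{KN}}=q/\bigl((1+\alpha/\mu)^K-1+q\bigr)$, we have, for every $\lambda$,
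\[
x_e(0)=\left\lfloor\frac{\log(1/v)}{\log(1+\alpha/\nu)}\right\rfloor,\qquad
x_e(\theta)\ge\left\lfloor\frac{\log\bigl(1+q(1-v)/v\bigr)}{\log(1+q\alpha/\nu)}\right\rfloor .
\]
For $\nu=1$, $\alpha=0.05$ and $v=0.1$, the threshold is $47$ when $q=1$, and at least $87$ when $q=0.3$. As $q\to0$, the second fraction tends to $\nu(1-v)/(\alpha v)$. By taking $v$ and $q$ small, we can therefore make $x_e(\theta)/x_e(0)$ arbitrarily large.

Next we consider the stationary expected individual payoff
\[
V(x,\theta)=\sum_{j=1}^{\lceil x\rceil}\pi_{j-1}\frac{\lambda_{j-1}}{\lambda}\,z_j^{(x)}(\theta).
\]

\begin{paradox}\label{par:welfare}
With linear waiting costs, whenever additional failures induce more customers to join, the stationary individual payoff falls.
\end{paradox}

This follows by combining Theorem~\ref{thm:equilibrium} with the observation of \citet{N69} that customers already join too often under FCFS.

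\begin{corollary}
Let $\phi(t)=R-Ct$ with $C>0$, and let $0\le\theta<\bar\theta$. Then
\[
V(x_e(\bar\theta),\bar\theta)\le V(x_e(\theta),\theta),
\]
with equality if and only if $x_e(\bar\theta)=x_e(\theta)$.
\end{corollary}

\begin{proof}
If $(R-v)\nu<C$, then $Z(0+,\cdot)<0$ and both thresholds are zero. Otherwise, both are at least $n=x_e(0)=\lfloor(R-v)\nu/C\rfloor$. By Little's law,
\[
\lambda V(x,\theta)=\frac{\sum_{j\ge1}p_j(x)\bigl((R-v)\nu-Cj\bigr)}{1+\sum_{j\ge1}p_j(x)},
\qquad p_j(x)=\prod_{k=0}^{j-1}\frac{\lambda_k}{\nu},
\]
which does not depend on $\theta$. For $x\ge n$, the weights $p_j(x)$ with $j\le n$ are constant. Those with $j>n$ are nondecreasing in $x$, their sum is strictly increasing, and they have negative coefficients in the numerator. So the numerator strictly decreases in $x$ and the denominator increases. The numerator is nonnegative at both equilibria, because no customer joins at an expected loss. The result follows from Theorem~\ref{thm:equilibrium}.
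\end{proof}

\section{The Sojourn Time Distribution}\label{sec:dist}

We now fix a threshold $x>0$ and consider a typical joining customer in the stationary regime. By \eqref{eq:balance}, she joins in position $j$ with probability $\pi_j/(1-\pi_0)$. Let $W(\theta)$ be her sojourn time. For this customer, we can regard \eqref{eq:compare} as an identity between Laplace transforms and invert it.

\begin{theorem}\label{thm:convex}
Fix $\nu$ and joining rates that satisfy \eqref{eq:rates}. If $0\le\theta<\bar\theta$, then $W(\theta)$ is smaller than $W(\bar\theta)$ in the convex order. That is, $\E\psi(W(\theta))\le\E\psi(W(\bar\theta))$ for every convex function $\psi$ for which the expectations exist.
\end{theorem}

\begin{proof}
Take $\omega_j=1$ for all $j$. The vector $(\alpha I-L)(\mathbf 1-\alpha c)=-L\mathbf 1$ equals $\nu$ in the states $(1,j)$ and zero elsewhere. Hence $g=(\mathbf 1-\alpha c)/\nu$. By Lemma~\ref{lem:reversal}, Equation \eqref{eq:compare} becomes
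\[
\sum_{j=1}^K\pi_j(c_{j,j}-\bar c_{j,j})
=\frac{\alpha(\bar\theta-\theta)}{\nu}\sum_{1\le i<j\le K}\pi_j\,(c_{j+1-i,j}-c_{j-i,j})(\bar c_{j,j}-\bar c_{i,j}).
\]
Setting $\alpha=0$ shows that $W(\theta)$ and $W(\bar\theta)$ have the same mean. For $\alpha>0$, the Laplace transforms of $w$ and $w'$ are $c/\alpha$ and $c$. Dividing by $\alpha$ and inverting gives
\[
\sum_{j=1}^K\pi_j\bigl(w_{j,j}(t)-\bar w_{j,j}(t)\bigr)
=\frac{\bar\theta-\theta}{\nu}\sum_{1\le i<j\le K}\pi_j\int_0^ta'_{j-i,j}(u)\,\bigl(\bar w'_{j,j}-\bar w'_{i,j}\bigr)(t-u)\,du .
\]
Both factors in the integral are nonnegative by Lemma~\ref{lem:first}. Hence
\[
\E\min\{W(\theta),t\}\ge\E\min\{W(\bar\theta),t\}\qquad\text{for all }t\ge0 .
\]
For nonnegative random variables with equal means, this is equivalent to the convex order.
\end{proof}

In particular, under a fixed threshold, $V(x,\theta)$ is nondecreasing in $\theta$ for every convex reward. Our last result describes what happens to the equilibrium outside the class of mixed discount rewards. Part (ii) concerns the deadline payoff of \citet[Section 6]{TW25}.

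\begin{theorem}\label{thm:other}
Fix $\lambda,\nu,\theta>0$.
\begin{enumerate}
\item[(i)] If the reward $\phi$ is convex, then $x_e(\theta)\ge x_e(0)$.
\item[(ii)] Suppose that $\phi(t)=1$ for $t\le\Xi$ and $\phi(t)=0$ for $t>\Xi$. There exist $\Xi>0$ and $v\in(0,1)$ such that $x_e(\theta)<x_e(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The sequence $\Psi(n)=\E\phi(S_n)$ is convex, because $\phi$ is convex and $S_n$ has independent, identically distributed, nonnegative increments. Let $N_1,\dots,N_K$ be independent copies of $N$, independent of $(S_n)$. By \eqref{eq:bound} and Jensen's inequality,
\[
\E\phi(W_{K,K})\ \ge\ \E\Psi(KN)=\frac1K\sum_{k=1}^K\E\Psi(KN_k)\ \ge\ \E\Psi(N_1+\dots+N_K).
\]
The random variable $S_{N_1+\dots+N_K}$ is Erlang with $K$ phases of rate $\nu$. Thus $Z(x,\theta)\ge Z(x,0)$ for all $x>0$, and we conclude by \eqref{eq:xe}.

(ii) Take $x=2$. Without failures, $\Prob(W_{2,2}>t)=(1+\nu t)e^{-\nu t}$. With $\theta>0$, the $3\times3$ matrix $L$ is irreducible, and its row sums are $-\nu$, $-\nu$ and $0$. By the Perron--Frobenius theorem, $\Prob(W_{2,2}>t)$ then decays at an exponential rate strictly smaller than $\nu$. For large $\Xi$, the probability $\Prob(W_{2,2}\le\Xi)$ is therefore strictly smaller with failures than without. Choose $v$ strictly between these two probabilities. Then $Z(2,\theta)<0<Z(2,0)$, and so $x_e(\theta)<2\le x_e(0)$.
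\end{proof}

Theorem~\ref{thm:equilibrium} thus needs some restriction on the reward. We do not know whether part (i) of that theorem extends to all convex rewards, or whether it holds when customers may renege.

\end{document}
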